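\documentclass[pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathbb H}
\newcommand{\Sc}{\mathbb S}
\newcommand{\RR}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Convergence of globally coupled spiking neurons to the Ott-Antonsen manifold:\\ sharp rates and non-analytic initial states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pietras, Cestnik and Pikovsky reduced an infinite network of quadratic integrate-and-fire neurons to six dimensions and showed that it approaches the Ott-Antonsen (OA) manifold. Their argument gives no rate. For heterogeneous neurons it needs Lorentzian bias currents and an initial state that is analytic in the bias. We first work in their setting, with instantaneous $\delta$-pulses and gap junctions of any strength and an external current bounded above. We prove that the deviation from the OA solution with the same input decays at an exponential rate of at least $\Gamma/(\pi R_*)$. Here $\Gamma$ is the combined strength of Cauchy noise and heterogeneity, and $R_*$ is the highest stationary firing rate at the upper bound of the current. The distance to the manifold decays at least at twice this rate, and both exponents are optimal. We then allow any density of bias currents and drop analyticity. If the common input is bounded above or uniformly locally integrable, the voltage distribution still approaches the OA solution, provided the initial state puts no mass on one curve determined by the input. This proviso cannot be omitted without noise and is unnecessary with noise. For inputs bounded above, $k$ weighted derivatives in the bias give the optimal decay $t^{-k}$. As an application, in the Montbri\'o-Paz\'o-Roxin network with constant current, every global solution with atomless initial voltage distributions converges to a stationary state of the firing rate equations.
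\end{abstract}
\maketitle

\section{Introduction}

Much of the present understanding of synchronization in large ensembles rests on a few models whose collective dynamics can be written in closed form. The invariant manifold of Ott and Antonsen (OA)~\cite{OA08} provides such a description for sinusoidally forced oscillators. In neuroscience it yields exact firing rate equations for theta neurons and quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity~\cite{LBS,MPR}. Cauchy white noise has the same macroscopic effect as this heterogeneity~\cite{TP,CM}.

These equations describe a given network only if the network approaches the manifold. Pietras, Cestnik and Pikovsky~\cite{PCP}, building on Ref.~\cite{CP}, showed that off the manifold the QIF population obeys
\begin{equation}
\dot\Phi=i\Phi^2-g\Phi-iI(t)+\Gamma,\qquad \dot\lambda=2i\Phi\lambda-g\lambda,\qquad \dot\sigma=i\lambda,
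\label{eq:six}
\end{equation}
and that the OA manifold $\lambda=0$ attracts. They pointed out two limitations. They have no lower bound on the rate of convergence. For heterogeneous neurons they also need the initial state to be analytic in the bias current, which excludes, for example, resetting the neurons in a given range of biases.

Analyticity is also assumed in the attraction results of Ott, Antonsen and Hunt~\cite{OA09}, in their extension to theta neurons~\cite{PD}, and in the exponential estimate of Dietert and Fernandez for the Kuramoto equation~\cite{DF}. The role of non-analytic data was discussed in Ref.~\cite{PR}. Engelbrecht and Mirollo~\cite{EM} showed that the manifold does not attract in a strong topology on the joint distribution of phases and frequencies, and used hyperbolic geometry to prove convergence of the order parameter on certain invariant families. Recently Tokunaga~\cite{Tok} used approximation and continuation to complex frequencies to obtain weak convergence to a reduced manifold for Stuart-Landau ensembles.

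The aim of this paper is to overcome both limitations. In the setting of Ref.~\cite{PCP}, let the input be $I=I_0(t)+\kappa\pi R+gV$, with firing rate $R$, mean voltage $V$ and $I_0\le\bar I$. We show that the optimal guaranteed rate is
\[
\frac{\Gamma}{\pi R_*},\qquad \pi R_*=\text{largest root $b>0$ of }\quad b^2-\kappa b-\tfrac14\big(g-\Gamma/b\big)^2=\bar I .
\]
There is no restriction on $\kappa$ or $g$, so bistable and oscillatory regimes are included (Theorem~\ref{th:rate}). We then show that attraction requires neither Lorentzian biases nor any smoothness of the initial state. For any bias density, and under a mild condition on the input, the only possible obstruction is mass on a single curve in the bias-voltage plane (Theorem~\ref{th:gen}). This determines the long-time behavior of the network of Ref.~\cite{MPR} from atomless initial states (Theorem~\ref{th:mpr}).

We use the M\"obius structure of the flow, known from Refs.~\cite{MMS,CMa,BT}, together with tools from the theory of Schr\"odinger operators. The nested discs of Section~\ref{sec:gen} are Weyl's~\cite{CL}. The passage from complex to real biases is the value distribution method of Breimesser and Pearson~\cite{BP}, see also Remling~\cite{Rem}. The estimates of Section~\ref{sec:rate} are in the spirit of Combes and Thomas~\cite{CT}. We prove the versions that we need.

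Section~\ref{sec:model} introduces the model and its observables. In Section~\ref{sec:red} we express the six-dimensional reduction as a contraction of the hyperbolic plane. Sections~\ref{sec:rate} and \ref{sec:gen} contain the two main results. Section~\ref{sec:ex} gives the application and three examples of optimality, and Section~\ref{sec:disc} discusses extensions and limits.

\section{Globally coupled QIF neurons}
\label{sec:model}

\subsection{Thermodynamic limit}

The neurons obey
\begin{equation}
\dot v_j=v_j^2-gv_j+I(t)+\eta_j+\gamma\xi_j(t),
\label{eq:qif}
\end{equation}
with quenched biases $\eta_j$, independent Cauchy white noises $\xi_j$, and $\gamma\ge0$. A spike is a passage from $+\infty$ to $-\infty$. The voltage thus lives on the circle $\Sc=\RR\cup\{\infty\}$, and the theta-neuron phase is given by $e^{i\theta}=z(v)=(1+iv)/(1-iv)$. In the thermodynamic limit the initial state is a probability measure
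\[
\mu(d\eta\,dv)=f(\eta)\,d\eta\;\nu_\eta(dv),
\]
where $f$ is a probability density and each $\nu_\eta$ is a probability measure on $\RR$. We write $P_t$ for the voltage distribution of the whole population and $Z_n=\int z^n\,dP_t$ for its order parameters.

The common input $I$ is real and locally integrable on $[0,\infty)$. It may be prescribed or generated by the network. In the second case our statements concern any solution defined for all $t\ge0$; we do not address existence or uniqueness.

\subsection{Complex Riccati flow}

Let $\HH$ be the upper half-plane and $\overline\HH=\HH\cup\Sc$. For $w\in\HH$ let $L_w$ be the Lorentzian distribution with center $\re w$ and half-width $\im w$. For $w\in\Sc$ let $L_w=\delta_w$. If $h$ is continuous on $\Sc$, then $\hat h(w)=\int h\,dL_w$ is harmonic in $\HH$ and continuous on $\overline\HH$.

For $\im\zeta\ge0$ let $M_t^\zeta$ be the M\"obius map $w(0)\mapsto w(t)$ of
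\begin{equation}
\dot w=w^2-gw+I(t)+\zeta .
\label{eq:ric}
\end{equation}
This equation is linearized by
\begin{equation}
w=g/2-\dot\psi/\psi,\qquad \ddot\psi+(I-g^2/4+\zeta)\psi=0,
\label{eq:schr}
\end{equation}
so the coefficients of $M_t^\zeta$ are entire in $\zeta$. Throughout, $x=\im w$ and
\begin{equation}
J=x|\psi|^2=-\im(\dot\psi\psi^*),\qquad \dot J=\im\zeta\;|\psi|^2 .
\label{eq:J}
\end{equation}
For real $\zeta$ the map $M_t^\zeta$ preserves $\HH$ and $\Sc$. For $\zeta\in\HH$ and $t>0$, Eq.~\eqref{eq:J} shows that it maps $\overline\HH$ onto a compact disc $\mathcal D_t\subset\HH$.

A neuron with bias $\eta$ and initial voltage $v$ has at time $t$ the distribution $L_w$ with $w=M_t^{\eta+i\gamma}(v)$~\cite{CM,PCP}. Indeed, the generator of the noise acts as $i\gamma\,d/dv$ on functions holomorphic near $\overline\HH$, so the means of $z^n$, $n\ge1$, are transported by Eq.~\eqref{eq:ric}. Hence
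\begin{equation}
P_t=\int L_{M_t^{\eta+i\gamma}(v)}\,\mu(d\eta\,dv).
\label{eq:P}
\end{equation}
We compare $P_t$ with the OA solution that starts from uniform phases, $\nu_\eta=L_i$, and \emph{receives the same input} $I(t)$:
\begin{equation}
\tilde P_t=\int L_{M_t^{\eta+i\gamma}(i)}\,f(\eta)\,d\eta .
\label{eq:ref}
\end{equation}
By a Lorentzian $f$ we mean $f(\eta)=\Delta/[\pi(\eta^2+\Delta^2)]$ with $\Delta>0$, and we then put $\Gamma=\Delta+\gamma$. Poisson's formula for the bounded harmonic function $\zeta\mapsto\hat h(M_t^{\zeta+i\gamma}(i))$ gives in this case
\begin{equation}
\tilde P_t=L_{M_t^{i\Gamma}(i)} ,
\label{eq:lor}
\end{equation}
which lies on the two-dimensional Lorentzian manifold.

\subsection{Observables and coupling}

The firing rate is the probability flux through $v=\infty$. For $L_w$ with $w\in\HH$, the firing rate and the mean voltage (a principal value) satisfy $V+i\pi R=w$. Let $n_t(\eta,v)$ be the mean number of spikes in $(0,t]$ of a neuron with bias $\eta$ started at $v$. For $\gamma=0$ it is an integer. For $\gamma>0$ it is the integrated flux $\pi^{-1}\int_0^t\im M_\tau^{\eta+i\gamma}(v)\,d\tau$. We put $N(t)=\int n_t\,d\mu$, so that $R=\dot N$, and define $\tilde N$ in the same way for the OA solution. The difference $N-\tilde N$ is always formed at fixed $\eta$ and then averaged.

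Instantaneous $\delta$-pulses and gap junctions correspond to
\begin{equation}
I=I_0(t)+\kappa\pi R+gV .
\label{eq:loop}
\end{equation}
For a signed measure on $\Sc$, $\|\cdot\|$ is the total variation norm, that is, the supremum of the integrals of continuous $h$ with $|h|\le1$. We write $\|\cdot\|_{\rm arc}$ for the supremum of the absolute masses of arcs. Convergence in $\|\cdot\|_{\rm arc}$ is uniform convergence of distribution functions.

\section{Finite-dimensional reduction as a contraction}
\label{sec:red}

\subsection{The analytic setting}

By the \emph{analytic setting} we mean either of the two cases treated in Ref.~\cite{PCP}. In the first, all biases vanish and $\Gamma=\gamma>0$. In the second, $f$ is Lorentzian and each moment $\int z^n\,d\nu_\eta$, $n\ge1$, is the boundary value of a bounded holomorphic function of $\eta\in\HH$. In both cases Eq.~\eqref{eq:lor} holds, and for $t>0$
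\begin{equation}
P_t=\int L_{M_t^{i\Gamma}(v)}\,P_0(dv),\qquad V+i\pi R=\int M_t^{i\Gamma}(v)\,P_0(dv)\in\mathcal D_t .
\label{eq:mix}
\end{equation}
In the first case this is Eq.~\eqref{eq:P}. In the second, expand $z(M_t^\zeta(v))^n$ in powers of $z(v)$. The coefficients are bounded and holomorphic in $\zeta$, so Poisson's formula applies to each term, and Abel summation gives Eq.~\eqref{eq:mix}.

This is the six-dimensional reduction in another form. If $\Phi(0)=\sigma(0)=1$ and $\lambda(0)=2$ in Eqs.~\eqref{eq:six}, substitution into Eq.~\eqref{eq:ric} shows that
\begin{equation}
M_t^{i\Gamma}(v)=i\Phi+\frac{\lambda\,(v-i)}{2+i(\sigma-1)(v-i)} .
\label{eq:dict}
\end{equation}

\subsection{Contraction ratio}

Give $\HH$ the metric $|dw|/\im w$, and let $\zeta\in\HH$ and $t>0$. Since $\mathcal D_t$ is a hyperbolic disc, separate isometries of the domain and of the target onto the unit disc bring $M_t^\zeta$ to the normal form $z\mapsto qz$, with $q=q_t(\zeta)\in(0,1)$. The hyperbolic derivative of this map is $q(1-|z|^2)/(1-q^2|z|^2)$. Its maximum is $q$, and its logarithm is $1$-Lipschitz in the hyperbolic metric. Since $dw(t)/dw(0)=\psi(0)^2/\psi(t)^2$, the same derivative equals $J(0)/J(t)$. Therefore
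\begin{equation}
q_t=\max_{w(0)\in\HH}\frac{J(0)}{J(t)},
\label{eq:q}
\end{equation}
and $q_t$ is nonincreasing. Moreover, for any one solution with $w(0)\in\HH$ there is a constant $C$ with
\begin{equation}
q_t\le C/J(t),\qquad t\ge1.
\label{eq:qJ}
\end{equation}
To see this, apply the Lipschitz property to the flow from time $1$ to time $t$ on the compact disc $\mathcal D_1$.

The hyperbolic diameter $d$ of $\mathcal D_t$ satisfies $e^d-1=\epsilon(q):=4q/(1-q)^2$. For $w,w'\in\mathcal D_t$ it follows that
\begin{equation}
|w'-w|\le\epsilon(q)\im w,\qquad \Big|\frac{dL_{w'}}{dL_w}-1\Big|\le\epsilon(q),\qquad \|L_{w'}-L_w\|\le\min\{2,\epsilon(q)\}\le16q .
\label{eq:disc}
\end{equation}

In the analytic setting we measure the deviation from the OA solution, and the distance to the manifold, by uniform relative errors of the densities:
\[
\delta_1(t)=\sup_{\Sc}\Big|\frac{dP_t}{d\tilde P_t}-1\Big|,\qquad
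\delta_2(t)=\inf_{w\in\HH}\sup_{\Sc}\Big|\frac{dP_t}{dL_w}-1\Big| .
\]
They dominate the corresponding distances in total variation and the relative errors of the firing rate. With $q=q_t(i\Gamma)$, for every $P_0$,
\begin{equation}
\frac{|\lambda|}{2\re\Phi}\le q,\qquad \delta_1\le\frac{4q}{(1-q)^2},\qquad \delta_2\le\frac{8q^2}{(1-q)^2}.
\label{eq:deltas}
\end{equation}
The first quantity is the hyperbolic derivative of the map \eqref{eq:dict} at $i$. The second bound follows from Eqs.~\eqref{eq:mix} and \eqref{eq:disc}. For the third, pass to the normal form, which preserves ratios of densities. There $P_t$ has density $1+2\re\sum_{n\ge1}q^na_ne^{-in\theta}$ relative to the uniform distribution, with $|a_n|\le1$. It differs by at most $4q^2/(1-q)$ from the Poisson kernel with parameter $qa_1$, and this kernel is at least $(1-q)/(1+q)$. The scaling of the $n$th mode as an $n$th power is already visible in Refs.~\cite{CP,PCP}.

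\subsection{An estimate on short time windows}

There is an absolute constant $c>0$ with the following property. If $\zeta\in\HH$, $w(0)\in\HH$, $0<\ell\le t$ and $\ell\int_{t-\ell}^t|I-g^2/4+\zeta|\,d\tau\le c$, then
\begin{equation}
x(t)\ge c\ell\im\zeta\,\big(1+\ell^2|w(t)-g/2|^2\big),\qquad J(t-\ell)\le(1-2c\ell^2\im\zeta)\,J(t).
\label{eq:window}
\end{equation}
Indeed, by Eq.~\eqref{eq:schr}, $\psi$ differs on the window from its tangent line at $t$ by at most $c\sup|\psi|$. All norms on affine functions are equivalent, so for small $c$ we obtain, after rescaling the window,
\[
\int_{t-\ell}^t|\psi|^2\,d\tau\ge c\ell\big(|\psi(t)|^2+\ell^2|\dot\psi(t)|^2\big).
\]
Both inequalities now follow from Eq.~\eqref{eq:J}, using $J(t-\ell)>0$ for the first and $1+\ell^2x^2\ge2\ell x$ for the second.

One consequence will be needed later. Fix $t>0$ and take $\zeta=iy$ and $\ell^2=c/(2y)$. The first inequality gives $\im M_t^{iy}(i)=O(\sqrt y)$ as $y\to\infty$. The positive harmonic function $\zeta\mapsto\im M_t^{\zeta+i\gamma}(i)$ thus has no linear term in its Herglotz representation. Being continuous up to $\RR$, it is the Poisson integral of its boundary values. For Lorentzian $f$ we conclude that
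\begin{equation}
\pi\tilde N(t)=\int_0^t\im M_\tau^{i\Gamma}(i)\,d\tau .
\label{eq:Ntilde}
\end{equation}

\section{Rate of convergence to the OA manifold}
\label{sec:rate}

For $b>0$ put
\[
s=\frac\Gamma b,\qquad w_b=\frac{g-s}2+ib,\qquad I_b=b^2+\frac{g^2-s^2}{4},\qquad F_\kappa(b)=b^2-\kappa b-\frac{(g-s)^2}{4}.
\]
The Lorentzian $L_{w_b}$ has firing rate $b/\pi$ and is stationary under the constant input $I_b$. With the coupling \eqref{eq:loop} it is stationary when $I_0=F_\kappa(b)$. Both $I_b$ and $F_\kappa(b)$ tend to $-\infty$ as $b\to0$ and to $+\infty$ as $b\to\infty$.

\begin{theorem}\label{th:rate}
In the analytic setting, the ratio $q_t=q_t(i\Gamma)$ in the bounds \eqref{eq:deltas} satisfies the following, for every initial voltage distribution.

(a) If $I(t)\le I_b$ for all $t$, then $q_t\le\exp\big[-\frac\Gamma b\big(t-\frac{\pi}{2b}\big)\big]$ for all $t>0$.

(b) Let the input be given by Eq.~\eqref{eq:loop}, with any real $\kappa,g$ and $\limsup_{t\to\infty}I_0(t)\le\bar I\in\RR$. Let $\pi R_*$ be the largest root of $F_\kappa(b)=\bar I$. Then
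\[
\limsup_{t\to\infty}\frac{\ln q_t}{t}\le-\frac{\Gamma}{\pi R_*}.
\]

Thus $\delta_1$ decays at least at the stated rate and $\delta_2$ at least at twice that rate. For all parameter values, in (a) and in (b), both exponents are attained by a solution satisfying the hypotheses.
\end{theorem}

We prove (a) and (b) here and the last assertion in Section~\ref{sec:two}.

\subsection{Inputs bounded above}

Take $\zeta=i\Gamma$ and $w(0)\in\HH$, and write $\partial=d/dt$ and $u=\re w-g/2$. Equations~\eqref{eq:schr} and \eqref{eq:J} give
\[
x\dot J=\Gamma J,\qquad \ddot J=-2u\dot J,\qquad \partial^3J=2\big(x^2+u^2-I+g^2/4\big)\dot J .
\]
Completing squares, we find for every $b>0$ the identity
\begin{equation}
(\partial-s)(\partial^2+4b^2)J=2\big(|w-w_b|^2+I_b-I\big)\dot J .
\label{eq:key}
\end{equation}

Suppose $I\le I_b$ and put $Y=\ddot J+4b^2J$. Then $e^{-st}Y$ is nondecreasing. With $\ell=\pi/(4b)$, integration by parts gives
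\begin{align*}
\int_0^\ell Y(\tau)\sin(2b\tau)\,d\tau&=2bJ(0)+\dot J(\ell)\ge2bJ(0),\\
\int_{t-\ell}^tY(\tau)\sin\big(2b(t-\tau)\big)\,d\tau&=2bJ(t)-\dot J(t-\ell)\le2bJ(t).
\end{align*}
Each sine is nonnegative and has integral $1/(2b)$. By the first line $Y$ is positive somewhere in $[0,\ell]$. Hence its maximum there is $Y(\ell)$, and $Y(\ell)\ge4b^2J(0)$. For $t\ge2\ell$ it follows that $Y\ge4b^2J(0)e^{s(t-2\ell)}$ on $[t-\ell,t]$. The second line now gives $J(t)\ge J(0)e^{s(t-2\ell)}$, and Eq.~\eqref{eq:q} proves (a). For $t<2\ell$ the bound is trivial.

Part (a) covers chemical coupling through any bounded pulse profile, with or without synaptic filtering, when $g=0$ and the external current is bounded above.

\subsection{Recurrent coupling}

The input \eqref{eq:loop} has no a priori upper bound, and a bound on its peaks would not give the optimal rate. We absorb the feedback into the left-hand side of Eq.~\eqref{eq:key} and use the following dichotomy.

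\begin{lemma}\label{lem:dich}
Let $J$ be positive, continuous and nondecreasing on $[t_0,\infty)$. Let $p$ be a real polynomial with $p(\partial)J\ge0$ in the sense of distributions. If $a\ge0$ and $p(a)<0$, then either $\liminf t^{-1}\ln J>a$ or $\limsup t^{-1}\ln J<a$.
\end{lemma}

To prove it, put $K=e^{-at}J$, so that $p(\partial+a)K\ge0$, and let $S(\ell)=\int_{t-\ell}^{t+\ell}K$. Test the inequality against a nonnegative cutoff that equals $1$ on $[t-\ell,t+\ell]$ and falls to zero, with a fixed profile, within unit distance. Since $p(a)<0$, this yields
\[
S(\ell)\le C\,[S(\ell+1)-S(\ell)]
\]
whenever $t-\ell-1\ge t_0$, with $C$ independent of $t$ and $\ell$. So $S$ grows geometrically in $\ell$, starting from $S(1)\ge e^{-a}K(t)$. Hence there is a $T$ such that
\[
K(t)\le\tfrac12\max_{|\tau-t|\le T}K(\tau)\qquad\text{for all }t\ge t_0+T .
\]
If $K$ is bounded, then $\sup_{[t+T,\infty)}K\le\frac12\sup_{[t,\infty)}K$, and $K$ decays exponentially. If $K$ is unbounded, then for large $t$ the maximum $K^*(t)=\max_{[t_0,t]}K$ is attained beyond $t_0+T$, so $K^*(t+T)\ge2K^*(t)$. The maximum $K^*(t+T)$ is therefore attained in $(t,t+T]$. Monotonicity of $J$ gives $K(t+T)\ge e^{-aT}K^*(t+T)$, so $K$ grows exponentially. This proves the lemma.

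Now let $w=M_t^{i\Gamma}(i)$. By Eqs.~\eqref{eq:mix} and \eqref{eq:disc}, $|V+i\pi R-w|\le\epsilon(q_{t_0})x$ for $t\ge t_0>0$. For such $t$,
\[
I\le\bar I'+\kappa'x+g\re w,\qquad \bar I'=\sup_{t\ge t_0}I_0,\qquad \kappa'=\kappa+(|\kappa|+|g|)\,\epsilon(q_{t_0}),
\]
where $t_0$ is taken large enough for $\bar I'$ to be finite. Equivalently,
\[
I_b-I\ge F_{\kappa'}(b)-\bar I'-\kappa'(x-b)-g(u+s/2).
\]
We insert this into Eq.~\eqref{eq:key}, drop the square, and use
\[
(x-b)\dot J=-b(\partial-s)J,\qquad (2u+s)\dot J=-\partial(\partial-s)J.
\]
For every $b>0$ the result is the linear inequality $p_b(\partial)J\ge0$ on $[t_0,\infty)$, with
\begin{equation}
p_b(X)=(X-s)\big(X^2-gX+4b^2-2\kappa'b\big)-2\big[F_{\kappa'}(b)-\bar I'\big]X .
\label{eq:poly}
\end{equation}

Let $s_0=\liminf t^{-1}\ln J\ge0$. For large $b$ we have $p_b(0)=-2\Gamma(2b-\kappa')<0$, so Lemma~\ref{lem:dich} with $a=0$ gives $s_0>0$. By Eq.~\eqref{eq:qJ}, $q_t\to0$, and hence $\kappa'\to\kappa$ as $t_0\to\infty$.

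Suppose that $s_0<\Gamma/(\pi R_*)$, and choose $b=\Gamma/s_0>\pi R_*$. Then $F_\kappa(b)>\bar I$, so $F_{\kappa'}(b)>\bar I'$ for large $t_0$. This means $p_b(s_0)<0$. Both alternatives of Lemma~\ref{lem:dich} with $a=s_0$ contradict the definition of $s_0$. Thus $s_0\ge\Gamma/(\pi R_*)$, and Eq.~\eqref{eq:qJ} proves (b).

The proof does not use stability of the state with rate $R_*$, so the bound persists after this state has given way to collective oscillations. For the bistable example of Ref.~\cite{PCP}, with $\Gamma=1/4$, $\kappa=15\sqrt\Gamma/\pi$, $I_0=-1$ and $g=0$, one finds $\pi R_*\approx1.85$. The two rates are about $0.135$ and $0.27$.

\section{Stability of the OA manifold without analyticity}
\label{sec:gen}

\subsection{The exceptional curve}

From now on $f$ is any probability density and the $\nu_\eta$ are arbitrary. On the input we assume only that
\begin{equation}
q_t(\zeta)\to0\quad\text{as }t\to\infty,\quad\text{for every }\zeta\in\HH .
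\label{eq:LP}
\end{equation}
This is Weyl's limit-point case for Eq.~\eqref{eq:schr}. It holds if $I$ is bounded above, by Theorem~\ref{th:rate}(a) with $I+\re\zeta$ and $\im\zeta$ in place of $I$ and $\Gamma$. It also holds if $\sup_t\int_t^{t+1}|I|<\infty$, by iterating the second inequality in Eq.~\eqref{eq:window} with a fixed small $\ell$.

For $e\in\Sc$ define the reflected backward trajectory
\[
U_t(\zeta,e)=\big[(M_t^\zeta)^{-1}(e)\big]^* .
\]
For real $\zeta$ it is the initial voltage that the noise-free flow carries to $e$ at time $t$. For $\zeta\in\HH$, the preimages of the closed lower half-plane under $M_t^\zeta$, $t>0$, are nested compact discs in the open lower half-plane. In the normal form they are $\{|z|\ge1/q_t\}$, so by Eq.~\eqref{eq:LP} their hyperbolic radii tend to zero. Hence
\begin{equation}
U_t(\zeta,e)\to m(\zeta)\in\HH\qquad\text{uniformly in }e.
\label{eq:m}
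\end{equation}
The limit $m$ is antiholomorphic by Montel's theorem. Up to reflection and a shift, it is the Weyl function. By Fatou's theorem $m(\eta)=\lim_{y\downarrow0}m(\eta+iy)\in\overline\HH$ exists for almost every real $\eta$.

We call $\{(\eta,m(\eta)):m(\eta)\in\RR\}$ the \emph{exceptional curve}; in general it is only a measurable graph. For constant input it consists of the unstable equilibria of the excitable neurons. Let $\alpha$ be its $\mu$-mass if $\gamma=0$, and put $\alpha=0$ if $\gamma>0$. If the $\nu_\eta$ have no atoms, then $\alpha=0$ whatever the input.

\begin{theorem}\label{th:gen}
Let $f$ be any probability density, $\mu$ any initial state with bias density $f$, and $\gamma\ge0$. Assume Eq.~\eqref{eq:LP}.

(a) $\limsup_{t\to\infty}\|P_t-\tilde P_t\|_{\rm arc}\le\alpha$.

(b) If $\alpha=0$, then $N(t)-\tilde N(t)$ converges as $t\to\infty$.

(c) If $\gamma>0$, or if $\mu$ has a density, then $\|P_t-\tilde P_t\|\to0$.

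(d) Suppose $I\le\bar I$ and, for an integer $k\ge1$, the distributional derivative $\partial_\eta^k\mu$ is a measure on $\RR\times\Sc$ with $A_k=\int(1+|\eta|)^{k/2}\,d|\partial_\eta^k\mu|<\infty$. Then $\|P_t-\tilde P_t\|\le C(k,\bar I)A_k\,t^{-k}$ for $t\ge1$.
\end{theorem}

Part (a) includes states in which the initial voltage is an arbitrary measurable function of the bias. In Section~\ref{sec:ex} we show that the bound in (a) and the exponent in (d) are attained.

\subsection{Distribution functions}

We prove (a) for $\gamma=0$; for $\gamma>0$ it follows from (c). Let $h$ be continuous on $\Sc$. The functions $\hat h(U_t(\zeta,e))$ and $\hat h(m(\zeta))$ are bounded and harmonic in $\zeta$, so they are Poisson integrals of their boundary values. Thus Eq.~\eqref{eq:m} says that
\[
\int\varphi(\eta)\,h(U_t(\eta,e))\,d\eta\to\int\varphi(\eta)\,\hat h(m(\eta))\,d\eta\qquad\text{uniformly in }e
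\]
whenever $\varphi$ is a Poisson kernel. These kernels span a dense subspace of $L^1(\RR)$, so the same holds for all $\varphi\in L^1(\RR)$. This is convergence in value distribution~\cite{BP,Rem}. Sums of products $\varphi(\eta)h(v)$ are dense in $L^1(f\,d\eta;C(\Sc))$. Therefore
\begin{equation}
\int f(\eta)\,G(\eta,U_t(\eta,e))\,d\eta\to\int f(\eta)\int G(\eta,v)\,L_{m(\eta)}(dv)\,d\eta\qquad\text{uniformly in }e
\label{eq:young}
\end{equation}
for every bounded measurable $G$ that is continuous in $v$.

We need Eq.~\eqref{eq:young} for
\begin{equation}
G(\eta,v)=(\nu_\eta-L_i)\big([v,\infty)\big),\qquad G(\eta,\infty)=0 .
\label{eq:G}
\end{equation}
This function satisfies $|G|\le1$, is left-continuous in $v$, and is continuous on $\Sc$ except at the atoms of $\nu_\eta$. Suppose first that $\alpha=0$. Then, for $f$-almost every $\eta$, the measure $L_{m(\eta)}$ gives no mass to these atoms. Indeed, either it has a density, or it is a point mass at a point that is not an atom.

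Enclose $G$ between the Lipschitz functions
\[
G_j^+(\eta,v)=\sup_{v'}\big[G(\eta,v')-j\,{\rm dist}(v,v')\big],\qquad
G_j^-(\eta,v)=\inf_{v'}\big[G(\eta,v')+j\,{\rm dist}(v,v')\big],
\]
where the distance is that of the phases. They are measurable, because by left-continuity $v'$ may be restricted to rational values. They converge to $G$ at its points of continuity. Applying Eq.~\eqref{eq:young} to $G_j^\pm$ and letting $j\to\infty$ proves it for $G$.

For real $\eta$ the flow is an orientation-preserving homeomorphism of $\Sc$. The preimage of an arc $[e_1,e_2)$ is therefore the arc $[U_t(\eta,e_1),U_t(\eta,e_2))$. Since $\nu_\eta-L_i$ has total mass zero,
\[
(P_t-\tilde P_t)\big([e_1,e_2)\big)=\int f(\eta)\big[G(\eta,U_t(\eta,e_1))-G(\eta,U_t(\eta,e_2))\big]\,d\eta .
\]
The limit in Eq.~\eqref{eq:young} does not depend on $e$, so this tends to zero uniformly in the arc.

If $\alpha>0$, replace the atom of each $\nu_\eta$ at $m(\eta)$ by the multiple of $L_i$ with the same mass, keeping the input unchanged. The new state puts no mass on the curve. At every time, the mass of any set changes by at most $\alpha$. This proves (a).

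\subsection{Spike counts}

Put $U=U_t(\eta+i\gamma,\infty)$. For real $v<v'$ we claim that
\begin{equation}
n_t(\eta,v')-n_t(\eta,v)=L_U\big((v,v']\big).
\label{eq:count}
\end{equation}
Let $\gamma=0$. As $v$ runs through $\RR$, the unwrapped phase at time $t$ increases through an open interval of length $2\pi$. In time, odd multiples of $\pi$ are crossed only upwards. So $n_t$ jumps by one at $v=U$ and is otherwise constant in $v$.

Let $\gamma>0$, and let $\psi_v$ solve Eq.~\eqref{eq:schr} with $\psi_v(0)=1$ and $w(0)=v$. Then $\pi n_t=-\im\ln\psi_v(t)$. The value $\psi_v(t)$ is affine in $v$ and vanishes at $v=U^*$. Hence $\pi\,\partial_vn_t=\im U/|v-U|^2$, which is again Eq.~\eqref{eq:count}.

Integrating Eq.~\eqref{eq:count} against $\nu_\eta-L_i$ gives, with $G$ from Eq.~\eqref{eq:G},
\begin{equation}
N(t)-\tilde N(t)=\int f(\eta)\int G(\eta,v)\,L_{U_t(\eta+i\gamma,\infty)}(dv)\,d\eta,\qquad |N-\tilde N|\le1 .
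\label{eq:NN}
\end{equation}
This holds for every locally integrable input. Under the hypotheses of (b) the integral converges, by Eq.~\eqref{eq:young} if $\gamma=0$, and by Eq.~\eqref{eq:m} and dominated convergence if $\gamma>0$.

\subsection{Convergence in total variation}

Let $h$ be real and continuous with $|h|\le1$, and put
\[
H(\zeta,v)=\hat h\big(M_t^\zeta(v)\big)-\hat h\big(M_t^\zeta(i)\big).
\]
This function is harmonic in $\zeta\in\HH$, continuous up to the real axis, and bounded by $2$. By Eqs.~\eqref{eq:P}, \eqref{eq:ref} and \eqref{eq:disc},
\begin{equation}
\int h\,d(P_t-\tilde P_t)=\int H(\eta+i\gamma,v)\,d\mu,\qquad |H(\zeta,v)|\le16\,q_t(\zeta).
\label{eq:H}
\end{equation}
For $\gamma>0$, part (c) follows by dominated convergence. For $\gamma=0$, let $\mu_y$ be the convolution of $\mu$ in $\eta$ with the Poisson kernel of width $y$. Then $\int H(\eta,v)\,d\mu_y=\int H(\eta+iy,v)\,d\mu$, so
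\[
\|P_t-\tilde P_t\|\le2\|\mu-\mu_y\|+16\int f(\eta)\,q_t(\eta+iy)\,d\eta .
\]
Let $t\to\infty$ and then $y\to0$. If $\mu$ has a density, $\|\mu-\mu_y\|\to0$, and (c) follows.

For (d), apply Theorem~\ref{th:rate}(a) with input $I+\eta$, with $y$ in place of $\Gamma$, and with $b^2=1+|\bar I|+|\eta|+y$. This is allowed because $I_b\ge b^2-y/4\ge\bar I+\eta$. It gives $q_t(\eta+iy)\le e^{\pi/2}e^{-yt/b}$. The function $A=\partial_\eta H-i\partial_yH$ is holomorphic in $\zeta=\eta+iy$. The gradient estimate for harmonic functions, on a disc of radius $y/2$, gives
\[
|A(\eta+iy,v)|\le\frac{C}{y}\,E(\eta,y),\qquad E(\eta,y)=\exp\Big[-\frac{c'\,yt}{(1+|\eta|+y)^{1/2}}\Big],
\]
with $C,c'>0$ depending only on $\bar I$. Define
\[
B_j(\zeta,v)=\frac{(-i)^{j+1}}{j!}\int_0^\infty y^jA(\zeta+iy,v)\,dy .
\]
Then $\re B_0=H$, and integration by parts gives $\partial_\zeta B_j=B_{j-1}$. Since $E$ decreases in $y$, for $j\ge1$, $t\ge1$ and any $\delta>0$,
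\[
|B_j(\eta+i\delta,v)|\le C\int_0^\infty y^{j-1}E(\eta,y)\,dy\le C_j(1+|\eta|)^{j/2}\,t^{-j}.
\]
Now move $k$ derivatives onto $\mu$:
\[
\int H(\eta+i\delta,v)\,d\mu=(-1)^k\int\re B_k(\eta+i\delta,v)\,d(\partial_\eta^k\mu).
\]
To justify this, insert a smooth cutoff at $|\eta|\sim\Lambda$. The term with $j\ge1$ derivatives on the cutoff is $O(\Lambda^{-j}\Lambda^{j/2})$ and vanishes as $\Lambda\to\infty$. The right-hand side is at most $C_kA_kt^{-k}$ in absolute value. Letting $\delta\downarrow\gamma$ and using Eq.~\eqref{eq:H} proves (d).

\section{Dynamics off the OA manifold: application and examples}
\label{sec:ex}

\subsection{Long-time behavior of the pulse-coupled network}

Theorem~\ref{th:gen} compares the network with an OA solution that receives the network's own input. For the model of Montbri\'o, Paz\'o and Roxin~\cite{MPR} we can pass to the autonomous firing rate equation for $w=V+i\pi R$,
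\begin{equation}
\dot w=w^2+I_0+\kappa\im w+i\Gamma .
\label{eq:mpr}
\end{equation}

\begin{theorem}\label{th:mpr}
Let $f$ be Lorentzian, $g=0$, and $I=I_0+\kappa\pi R$ with real constants $I_0,\kappa$. Suppose that $\gamma>0$ or that the $\nu_\eta$ have no atoms. For every solution on $[0,\infty)$ with locally absolutely continuous $N$ there is an equilibrium $w_\infty\in\HH$ of Eq.~\eqref{eq:mpr} such that
\[
\|P_t-L_{w_\infty}\|_{\rm arc}\to0,\qquad \frac1T\int_t^{t+T}R\,d\tau\to\frac{\im w_\infty}{\pi}\quad\text{for every }T>0.
\]
If $\gamma>0$ or $\mu$ has a density, then also $\|P_t-L_{w_\infty}\|\to0$.
\end{theorem}

We first verify condition \eqref{eq:LP}. Let $w=M_t^{i\Gamma}(i)$ and $a=2|\kappa|+1$. By Eq.~\eqref{eq:ric},
\[
\frac{d}{dt}\arg(w+ia)=x-a+\im\frac{I-a^2+i\Gamma}{w+ia}.
\]
The argument stays in $(0,\pi)$ and $|w+ia|\ge a$, so
\[
\int_t^{t+1}x\,d\tau\le\pi+2a+\frac1a\Big(\Gamma+\int_t^{t+1}|I|\,d\tau\Big).
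\]
On the other hand, $R\ge0$ and Eqs.~\eqref{eq:Ntilde} and \eqref{eq:NN} give
\[
\int_t^{t+1}|I|\,d\tau\le|I_0|+|\kappa|\Big(2\pi+\int_t^{t+1}x\,d\tau\Big).
\]
Since $|\kappa|/a<1/2$, the input is uniformly locally integrable. Thus Theorem~\ref{th:gen} applies with $\alpha=0$. By the first inequality in Eq.~\eqref{eq:window}, $w$ stays in a compact subset of $\HH$.

By Theorem~\ref{th:gen}(b), the real function $\beta=\kappa\pi[N-\tilde N-\lim(N-\tilde N)]$ tends to zero. We have $I=I_0+\kappa x+\dot\beta$, so $\omega=w-\beta$ obeys
\[
\dot\omega=(\omega+\beta)^2+I_0+\kappa\im\omega+i\Gamma .
\]
This is Eq.~\eqref{eq:mpr} with a forcing that tends to zero. By Gronwall's inequality, on time windows of any fixed length $\omega$ follows solutions of Eq.~\eqref{eq:mpr} with an error that vanishes as $t\to\infty$. In other words, $\omega$ is a precompact asymptotic pseudotrajectory. Such a curve converges to an equilibrium if the semiflow has finitely many equilibria and a continuous function that strictly decreases along all other orbits~\cite[Corollary 6.6]{Ben}.

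These conditions hold here. In the variable $r=(\im w)^{-1/2}$, Eq.~\eqref{eq:mpr} becomes
\[
\ddot r+2\Gamma r^2\dot r=r^{-3}-\kappa r^{-1}-I_0r-\tfrac14\Gamma^2r^5 .
\]
This is a damped particle in a potential that tends to $+\infty$ as $r\to0$ and as $r\to\infty$. Solutions exist for all positive times, and the energy strictly decreases along nonconstant ones. The equilibria are roots of a polynomial. Hence $\omega$, and with it $w$, converges to some $w_\infty$. Theorem~\ref{th:mpr} now follows from Theorem~\ref{th:gen} and Eqs.~\eqref{eq:lor} and \eqref{eq:Ntilde}.

\subsection{A mixture of two Lorentzians attains the exponential rates}
\label{sec:two}

Take $I\equiv I_b$ and $\nu_\eta=\frac12(L_i+L_{2i})$ for all $\eta$. Then $P_t=\frac12(L_{w_1}+L_{w_2})$ and $\tilde P_t=L_{w_1}$, where $w_1,w_2$ solve Eq.~\eqref{eq:ric} with $\zeta=i\Gamma$. By Theorem~\ref{th:rate}(a) both tend exponentially to $w_b$. Their difference obeys
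\[
\frac{d}{dt}(w_2-w_1)=(w_1+w_2-g)(w_2-w_1),
\]
and $\re(2w_b-g)=-s$. So $D=z(w_2)-z(w_1)$ is exactly of order $e^{-st}$. We have $Z_1-\tilde Z_1=D/2$ and $Z_2-Z_1^2=D^2/4$. Every Lorentzian has $Z_2=Z_1^2$, so
\begin{equation}
|Z_2-Z_1^2|\le3\inf_{w}\|P_t-L_w\| .
\label{eq:cum}
\end{equation}
Thus $\delta_1$ is exactly of order $e^{-st}$ and $\delta_2$ of order $e^{-2st}$.

For $b=\pi R_*$ the same $P_t$ solves the coupled network with external current $I_0(t)=I_b-\kappa\pi R-gV$, which tends to $F_\kappa(b)=\bar I$. This completes the proof of Theorem~\ref{th:rate}.

\subsection{Resetting a band of neurons gives algebraic relaxation}

Let $f$ be Lorentzian and $I=g=\gamma=0$. Reset a fraction $\chi(\eta)\in[0,1]$ of the neurons with bias $\eta$, so that $\nu_\eta=(1-\chi)L_i+\chi L_{2i}$. Take $\chi$ supported in $[1,2]$, smooth on $(1,\infty)$, and equal to $(\eta-1)^{k-1}$ just to the right of $1$. Then $A_k<\infty$. The case $k=1$ is a band with a sharp edge.

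For $\eta>0$ the map $M_t^\eta$ is a hyperbolic rotation about $i\sqrt\eta$ through the angle $2\sqrt\eta\,t$. Hence
\[
Z_n-\tilde Z_n=\int f(\eta)\chi(\eta)\,a_n(\eta,2\sqrt\eta\,t)\,d\eta ,
\]
where $a_n(\eta,\phi)$ is smooth and $2\pi$-periodic in $\phi$. Its mean over $\phi$ vanishes by the mean value property. At $\eta=1$ the phase rotates uniformly, so $a_n(1,\phi)=(-1/3)^ne^{in\phi}$. Expanding in a Fourier series and integrating by parts $k+1$ times, we get
\[
Z_n-\tilde Z_n=c_nt^{-k}e^{2int}+O(t^{-k-1}),\qquad c_n\ne0 .
\]
So the exponent in Theorem~\ref{th:gen}(d) is optimal for every $k$.

Moreover, $\tilde Z_2=\tilde Z_1^2$ and $\tilde Z_1$ converges, so $t^k(Z_2-Z_1^2)$ does not tend to zero. By Eq.~\eqref{eq:cum}, the distance to the whole Lorentzian manifold is not $o(t^{-k})$. Under the same input, every solution of the form \eqref{eq:mix} converges exponentially. Analyticity can thus be removed from the attraction statement of Ref.~\cite{PCP}, but not from the exact six-dimensional formula.

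\subsection{Mass on the exceptional curve}

Keep $f$ Lorentzian and $I=g=\gamma=0$. Backward trajectories converge to the repelling fixed point of Eq.~\eqref{eq:ric}, so $m(\eta)=\sqrt{-\eta}$ for $\eta<0$. Start the neurons with $\eta\in[-2,-1]$ at $m(\eta)$ and all others in $L_i$. The former stay where they are, whereas in the OA solution they converge to $-\sqrt{-\eta}$. Hence $(P_t-\tilde P_t)([\frac12,2))\to\int_{-2}^{-1}f=\alpha$, and the bound in Theorem~\ref{th:gen}(a) is attained.

\section{Discussion \& Conclusion}
\label{sec:disc}

Both main results come from the contraction ratio of the complex Riccati flow. In the analytic setting only its value at $\zeta=i\Gamma$ matters. The guaranteed relaxation time $\pi R_*/\Gamma$ is then proportional to the highest stationary firing rate, and can be read off the bifurcation diagram. Without analyticity the values of $q_t(\zeta)$ near the real axis enter. Attraction survives, but in the absence of noise it can be algebraically slow. Cauchy noise and Lorentzian heterogeneity, which give identical equations on the manifold, can therefore relax towards it very differently.

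Theorem~\ref{th:gen} concerns the voltage distribution of the whole population. It is consistent with the lack of strong attraction for the joint distribution found in Ref.~\cite{EM}. It also does not say that the coupled network forgets its initial state, because the transient shapes the input and so selects the attractor.

The proofs of Theorem~\ref{th:gen}(a) and (c) use only a M\"obius flow that is holomorphic in $\zeta$, preserves the circle for real $\zeta$, maps the closed disc into the open one for $\zeta\in\HH$, and satisfies Eq.~\eqref{eq:LP}. For Kuramoto-type oscillators the flow is $\dot z=i\zeta z+\mathcal F(t)-\mathcal F^*(t)z^2$. Its hyperbolic derivative decays at the instantaneous rate $\im\zeta\,(1+|z|^2)/(1-|z|^2)$, so $q_t(\zeta)\le e^{-t\im\zeta}$. These two statements therefore hold also for such oscillators, with any frequency density and any locally integrable field $\mathcal F$.

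Several questions remain open. Theorem~\ref{th:mpr} gives no rate, and it does not cover gap junctions, for which the mean voltage of a non-analytic state would have to be controlled. Theorem~\ref{th:rate}(b) is restricted to instantaneous coupling, and the optimal exponent with synaptic kinetics or delays may be different. Finally, all results are for the thermodynamic limit.

\end{document}
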